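# One-Shot Averaging without Smoothness: Linear Speed-up on Every Tame Strongly Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ workers that each draw $T$ stochastic subgradients of a $\mu$-strongly convex objective and then average one vector apiece. Existing guarantees of linear speed-up for this scheme need a Hessian at the optimum, and simulations have suggested that about $N$ rounds of averaging are needed without one. We show that one round suffices for every semialgebraic, and more generally subanalytic, problem. The objective may be nonsmooth, constraints may be present, and the optimum may be degenerate. Each worker runs SGD on a few linearly perturbed copies of the objective and sends a fixed linear combination of the results. With noise variance $\sigma^2$, the mean squared error is at most $(\sigma^2+o(1))/(\mu^2NT)+T^{-2+o(1)}$. The leading constant is optimal even with unlimited communication, and the speed-up holds for up to $T^{1-\epsilon}$ workers. For fixed $N$, we show that it is enough for the solution to have directional derivatives under linear perturbations. Some such condition is needed: every one-round protocol has speed-up $O(N^{2/3})$, along infinitely many horizons, on some smooth and strongly convex function of one variable.

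## 1 Introduction

Stochastic gradient descent (SGD) minimizes a convex function $f$ over a convex set $X$ by repeating
$$x^{t+1}=\Pi_X(x^t-\eta_t\hat g^t),$$
where $\hat g^t$ is a stochastic subgradient and $\Pi_X$ is the projection onto $X$. For strongly convex $f$, its mean squared error after $T$ steps is of order $1/T$. With $N$ workers, the goal is a *linear speed-up*, meaning an error of order $1/(NT)$, using as little communication as possible.

The cheapest scheme is one-shot averaging (OSA), in which the workers compute in isolation and their outputs are averaged once. Averaging divides the variance by $N$ but leaves the bias unchanged. OSA therefore works only if each worker's bias is much smaller than $1/\sqrt T$. The known way to ensure this is a Taylor expansion of the gradient at the optimum $x^*$.

Spiridonoff, Olshevsky and Paschalidis (2021) proved two results for smooth objectives. Local SGD reaches linear speed-up with $O(N)$ rounds, and OSA reaches it asymptotically if $f$ is twice continuously differentiable near $x^*$. They then simulated a function made of two parabolas that meet at $x^*$. On it, $1$, $N^{1/2}$ and $N^{3/4}$ rounds all failed, which suggested that twice differentiability is necessary.

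That would be a serious restriction. Hinge, quantile and Huber losses, sparsity penalties and active constraints can all destroy the required expansion. The evidence, however, concerns averages of unmodified SGD iterates. We therefore ask two questions. Can a worker compute, from the same $T$ subgradients, a different vector for which one round suffices? If so, for which problems?

We give three answers.

1. **One round suffices for every tame problem.** If the problem is subanalytic near $x^*$, a method that uses no problem constants attains linear speed-up with the optimal constant for $N\le T^{1-\epsilon}$ (Theorem 1). No differentiability, strict complementarity or constraint qualification is assumed. Up to a factor $T^{o(1)}$, the remainder matches the one known under a Lipschitz Hessian.
2. **For fixed $N$, directional derivatives suffice.** For every strongly convex problem, we bound the error of a second OSA method by a modulus that measures how far the solution deviates from a straight line under small linear perturbations (Theorem 2).
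3. **Smoothness alone does not suffice.** No one-round protocol attains linear speed-up on every smooth, strongly convex function, even asymptotically and with unlimited messages (Theorem 3).

**Table 1: Guarantees for a fixed strongly convex problem and large $T$.**

| Reference | Problem | Rounds | Mean squared error |
|---|---|---|---|
| Zhang et al. (2013), exact local solves | Lipschitz Hessian near $x^*$ | $1$ | $O(\frac1{NT}+\frac1{T^2})$ |
| Zhang et al. (2013), SGD | Lipschitz Hessian near $x^*$ | $1$ | $O(\frac1{NT}+\frac1{T^{3/2}})$ |
| Yuan and Ma (2020) | smooth | $N^{1/3}\,\mathrm{polylog}\,T$ | $\tilde O(\frac1{NT})$ |
| Spiridonoff et al. (2021) | smooth | $O(N)$ | $O(\frac1{NT}+\frac1{T^2})$ |
| Spiridonoff et al. (2021) | smooth, $C^2$ near $x^*$ | $1$ | $\frac{4\sigma^2}{3\mu^2NT}+o(\frac1T)$ |
| **Theorem 1** | subanalytic, possibly nonsmooth and constrained | $1$ | $\frac{\sigma^2+o(1)}{\mu^2NT}+\frac1{T^{2-o(1)}}$ |
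| **Theorem 2**, fixed $N$ | directionally differentiable solution map | $1$ | $\frac{\sigma^2+\epsilon}{\mu^2NT}+o(\frac1T)$ |

Section 2 gives the model and the main algorithm. Section 3 states the results, Section 4 works through examples, and Section 5 concludes. The proofs are in the appendices.

### 1.1 Related work

OSA has been analyzed under higher-order smoothness by Zhang et al. (2013), Dieuleveut and Patel (2019), and Godichon-Baggioni and Saadane (2020). The first of these also corrects the bias by subsampling.

Woodworth et al. (2021) prove worst-case lower bounds for intermittent communication. Duchi et al. (2018) do so for nonadaptive batches of queries. Their hard functions change with the budget, whereas we fix the problem and let $T$ grow. Our lower bound hides a small perturbation where few queries fall, as in the latter work, but allows adaptive queries and uses one function for infinitely many horizons.

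At a degenerate optimum, sample average solutions can have non-Gaussian, biased limits (King and Rockafellar, 1993). Duchi and Ruan (2021) and Davis et al. (2024) extend the central limit theorem of Polyak and Juditsky (1992) to constrained and nonsmooth problems under nondegeneracy assumptions. For semialgebraic problems, nondegeneracy holds after almost every linear perturbation (Drusvyatskiy et al., 2016). The use of Verdier stratifications to compare SGD with a smooth recursion is due to Davis et al. (2021) and Bianchi et al. (2024). We use both ideas. What we add is a bias bound that deteriorates only polynomially as the perturbation vanishes. This lets us recover the solution of the original, degenerate problem.

Richardson extrapolation in the step-size is a known way to debias SGD (Dieuleveut et al., 2020). Zhang et al. (2024) show that a Lipschitz, directionally differentiable mean field can cause a bias of order $\sqrt\eta$, whose leading term extrapolation removes; see also Zhang and Xie (2026). The Lipschitz assumption excludes discontinuous subgradients. Closest to our construction, Bach (2021) extrapolates in a regularization parameter, and Liu et al. (2025) extrapolate between two penalized linear programs to obtain centered Gaussian limits.

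### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$. The normal cone of $X$ at $x$ is $\mathcal N_X(x)$, and $D$ denotes a derivative. The symbol $C$ denotes a constant that may change from line to line.

## 2 Problem formulation

The workers minimize $f:\mathbb R^d\to\mathbb R$ over a nonempty closed convex set $X$, starting from $x^0\in X$. In an *OSA method*, worker $i$ makes $T$ oracle queries and sends one vector $\hat x_i\in\mathbb R^d$. The server returns $\bar x=\frac1N\sum_i\hat x_i$. We measure the error by $\mathbb E\|\bar x-x^*\|^2$, which a final projection onto $X$ cannot increase.

**Assumption 1 (strong convexity).** The function $f$ is $\mu$-strongly convex, with $\mu>0$.

For a *tilt* $u\in\mathbb R^d$, define
$$f_u=f-\langle u,\cdot\rangle,\qquad S(u)=\arg\min_X f_u,\qquad \Delta_u(x)=f_u(x)-f_u(S(u)).$$
Thus $x^*=S(0)$, and $x=S(u)$ exactly when $u\in\partial f(x)+\mathcal N_X(x)$. For $x\in X$ and $g\in\partial f(x)+\mathcal N_X(x)$,
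$$\langle g-u,x-S(u)\rangle\ge\Delta_u(x)+\tfrac\mu2\|x-S(u)\|^2,\qquad \Delta_u(x)\ge\tfrac\mu2\|x-S(u)\|^2.\tag{1}$$
In particular, $S$ is $1/\mu$-Lipschitz.

**Assumption 2 (noise with linear growth).** The workers' oracles are independent. Conditionally on a worker's past, a query at $x\in X$ returns $\hat g=g+w$ with mean $g\in\partial f(x)$, and
$$\|w\|_{L^2}\le\sigma+L\|x-x^*\|,\qquad \|\hat g\|_{L^4}\le G+L\|x-x^*\|.$$
We take $G>0$, $G\ge\sigma$ and $L\ge\mu$, and put $\kappa=L/\mu$.

This covers smooth objectives with sub-Gaussian noise, as well as Lipschitz losses with a quadratic regularizer.

**Assumption 3 (tameness near the optimum).** For some $r>0$, the set
$$\Gamma=\{(x,f(x)):x\in X,\ \|x-x^*\|<3r\}$$
is a subanalytic subset of $\mathbb R^{d+1}$.

Every semialgebraic problem satisfies Assumption 3. So does $\ell_2$-regularized training on any finite data set with hinge, quantile, Huber or logistic loss. One may add $\ell_1$, group or nuclear-norm penalties, and polyhedral, second-order cone or semidefinite constraints.

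Our main method uses the following parameters, which depend only on $T$, assumed large. Let $k=\lceil(\log T)^{1/3}\rceil$ and $\zeta=e^{-2k}$. Let $p$ be the largest factorial not exceeding $\sqrt k$. For $j=1,\dots,k$, set
$$s_j=\zeta^{jp},\qquad c_j=\prod_{l\in\{1,\dots,k\}\setminus\{j\}}\frac1{1-\zeta^{j-l}},\qquad \eta=\frac{\log^4T}{T},\qquad m=\Big\lceil\frac T{\log^2T}\Big\rceil.\tag{2}$$
Let $n_j=m$ for $j<k$, and $n_k=T-(2k-1)m$.

> **Algorithm 1: Tilted one-shot averaging**
>
> Input: $x^0$, $T$, and a unit vector $\theta$.
>
> 1. For $j=1,\dots,k$, each worker $i$ restarts at $x^0$ and takes $m+n_j$ steps of
> $$x^{t+1}=\Pi_X\big(x^t-\eta(\hat g^t-s_j\theta)\big).$$
> It records $y_{ij}=\frac1{n_j}\sum_{t=m}^{m+n_j-1}x^t$.
> 2. Worker $i$ sends $\hat x_i=\sum_jc_jy_{ij}$, and the server averages.

Each worker makes exactly $T$ queries, nearly all of them in the last run. The $c_j$ are the Lagrange weights for extrapolating from the nodes $\zeta,\dots,\zeta^k$ to zero.

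## 3 Convergence results

### 3.1 Tame problems

Let $\bar w$ be the mean of the $Nn_k$ noise vectors in the averaging windows of the workers' last runs.

**Theorem 1.** *Suppose Assumptions 1, 2 and 3 hold. For almost every unit vector $\theta$, the limit $J=\lim_{s\downarrow0}DS(s\theta)$ exists and $\|J\|\le1/\mu$. Moreover, there are $C$, $T_0$ and $\varepsilon_T\to0$, all independent of $N$, such that Algorithm 1 satisfies, for every $N\ge1$ and $T\ge T_0$,*
$$\mathbb E\|\bar x-x^*\|^2\le\frac{\sigma^2+\varepsilon_T}{\mu^2NT}+\frac{e^{C(\log T)^{5/6}}}{T^2},\tag{3}$$
$$\mathbb E\|\bar x-x^*+J\bar w\|^2\le\frac{\varepsilon_T}{NT}+\frac{e^{C(\log T)^{5/6}}}{T^2}.\tag{4}$$

The words "almost every" restrict only the algorithm's input. If $\theta$ is drawn once, uniformly at random, then on any given tame problem the conclusion holds with probability one.

The leading constant in (3) cannot be lowered. For $f=\frac\mu2\|x-x^*\|^2$ with isotropic Gaussian noise, the queries amount to $NT$ Gaussian observations of $x^*$. Even with unlimited communication, the asymptotic risk $\sigma^2/(\mu^2NT)$ can be beaten only on a null set of minimizers (van der Vaart, 1998, Chapter 8).

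**Corollary 1.** *In Theorem 1, suppose also that the conditional covariance of the noise at $x$ is $\Sigma(x)$, with $\Sigma$ continuous at $x^*$. If $N\le T^{1-\epsilon}$ for a fixed $\epsilon>0$, then $\sqrt{NT}(\bar x-x^*)$ converges in law to a centered Gaussian with covariance $J\Sigma(x^*)J^\top$.*

If $S$ is continuously differentiable near zero, then $J=DS(0)$. One round then attains the optimal centralized covariance identified by Duchi and Ruan (2021) and Davis et al. (2024). Theorem 1 and Corollary 1 are proved in Appendix A.

### 3.2 Beyond tame problems

For a general problem, define
$$\omega(\rho)=\frac\mu\rho\sup_{\|v\|=\rho,\ 0\le t\le1}\|S(tv)-(1-t)x^*-tS(v)\|.$$
This compares the path $t\mapsto S(tv)$ with its chord. It imposes no linear relation between different directions $v$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $0<\delta\le1/(10\kappa)$. There are a number $\Lambda=\Lambda(d,\delta)$ and an OSA method, with parameters depending only on $T,d,\delta,\mu,L,G$, such that*
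$$\|\bar x-x^*\|_{L^2}\le\frac{\sigma}{\mu\sqrt{NT}}+\frac{C_0G}{\mu\sqrt T}\Big[\delta+\Lambda\,\omega\Big(\frac{\Lambda G}{\sqrt T}\Big)\Big]$$
*for all $N$ and all $T\ge T_0(d,\delta,\kappa,\mu\|x^0-x^*\|/G)$. Here $C_0$ is an absolute constant.*

**Corollary 2.** *(a) Suppose $S$ has one-sided directional derivatives at zero. Given $N$ and $\epsilon>0$, a choice of $\delta$ depending only on $N,\epsilon,G,\kappa$ gives*
$$\limsup_{T\to\infty}NT\,\mathbb E\|\bar x-x^*\|^2\le(\sigma^2+\epsilon)/\mu^2.$$
*The hypothesis holds in each of the following cases:*

- *$f$ is twice differentiable at an interior optimum;*
- *$f$ and $X$ are definable in an o-minimal structure;*
- *an arbitrary $f$ is replaced by $f_u$, for almost every $u$.*

*(b) Consider a family of problems definable in an o-minimal structure, with common $d,\mu,L,G$. For each member, the bracket in Theorem 2 is at most $2\delta$ for all but $K_0$ of the horizons $T=2,4,8,\dots$. The number $K_0$ does not depend on the member.*

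For example, in part (b) the family may consist of all support vector machines with a given number of data points, a given bound on their norms and a given regularization parameter. The number of exceptional horizons is then bounded independently of the data. Both results are proved in Appendix B.

### 3.3 Limits of one round

In a *one-round protocol*, each worker makes $T$ adaptive queries using its own past and a shared random seed. The server then computes an arbitrary function $\hat x$ of the seed and all transcripts.

**Theorem 3.** *Let $X=\mathbb R$, and let the oracle add independent centered Gaussian noise of variance $\sigma^2>0$ to $f'(x)$. Fix any one-round protocol for each pair $(N,T)$. There is a $\frac12$-strongly convex, $\frac32$-smooth function with $|x^*|\le1$ such that, for every $N$,*
$$\limsup_{T\to\infty}T\,\mathbb E|\hat x-x^*|^2\ge c\,\sigma^2N^{-2/3},$$
*where $c>0$ is absolute. For any single pair $(N,T)$, the error is at least $c\sigma^2/(N^{2/3}T)$ on some $\frac12$-strongly convex, $\frac32$-smooth piecewise quadratic with at most five pieces.*

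The first statement shows that smoothness cannot replace the hypotheses of Theorem 1 or Corollary 2(a). The second shows that the convergence in Theorem 1 cannot be uniform over tame problems, and that the exceptions in Corollary 2(b) cannot all be removed. The proof is in Appendix C.

## 4 Examples

The following examples are computed exactly. We report no simulations.

### 4.1 Two parabolas

The test function of Spiridonoff et al. (2021) is $x^2/2$ for $x\le0$ and $x^2$ for $x>0$, with Gaussian noise of variance $\sigma^2$. Here $S(s)=s/2$ and $S(-s)=-s$ for $s>0$. In dimension one, Theorem 1 covers both unit vectors. For $N\le T^{1-\epsilon}$, equation (4) gives the error $(1+o(1))\sigma^2/(4NT)$ if $\theta=1$, and $(1+o(1))\sigma^2/(NT)$ if $\theta=-1$.

### 4.2 Piecewise linear-quadratic problems

If $f$ is piecewise linear-quadratic and $X$ is polyhedral, then $S$ is piecewise affine. For almost every $\theta$ and each sufficiently small fixed $s>0$, two runs therefore suffice, because $2S(s\theta)-S(2s\theta)=x^*$. Splitting the budget equally, Lemmas 1 and 4 below give the error $O(1/(NT)+\log^8T/T^2)$.

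### 4.3 Fractional powers

For $f(x)=x^2/2+|x|^{5/2}$, we have $S(s)=s-\frac52s^{3/2}+\cdots$ for small $s>0$. Extrapolation in integer powers of $s$ does not remove the second term. This is why Algorithm 1 extrapolates in $s^{1/p}$, with $p$ eventually divisible by every integer.

## 5 Conclusion

A missing Hessian does not prevent linear speed-up in one round. On every tame strongly convex problem, the workers can remove their own bias, and one average then attains the optimal constant for nearly $T$ workers.

The results have limits. Theorem 1 concerns a fixed problem, and its threshold $T_0$ is not explicit. The parameters in (2) are chosen to cover all tame problems and are not tuned for moderate $T$. We bound the distance to the optimum, which gives the same rate in function value when the problem is smooth and unconstrained. Finally, we use strong convexity, whereas the OSA theorem of Spiridonoff et al. also allows the Polyak–Łojasiewicz condition.

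## Appendix A. Tame problems

Throughout this appendix, Assumptions 1–3 hold and $\|u\|<\mu r$. Unless stated otherwise, constants may depend on the problem, $x^0$ and $\theta$, but not on $u,M,\eta,m,n,T,N$.

### A.1 Sketch of proof

At a generic tilt, a quadratic function of the iterate obeys an almost linear recursion. This bounds the bias by a multiple of the step-size. Tameness shows that the multiple grows only polynomially as the tilt shrinks, and that the tilt can be removed by extrapolation. We state the lemmas here and prove them in Section A.3.

**Regular tilts.** Write $e=x-S(u)$. For $M\ge1$, call $u$ *$M$-regular* if there exist

- an orthogonal projector $P$,
- a symmetric matrix $H$ with $\mu I\preceq H\preceq MI$, and
- a symmetric bilinear map $Q:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ with $\|Q\|\le M$,

such that $\pi(x)=Pe+Q(e,e)$ satisfies
$$\|e-Pe\|\le M\Delta_u(x),\tag{5}$$
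$$\|D\pi(x)(g-u)-HPe\|\le M(1+\|g-u\|)\Delta_u(x)\tag{6}$$
for all $x\in X$ with $\|e\|\le r$ and all $g\in\partial f(x)+\mathcal N_X(x)$.

**Lemma 1.** *At a regular tilt, $DS(u)=H^{-1}P$. For almost every unit vector $\theta$, there is $a>0$ such that $s\theta$ is $s^{-a}$-regular for all small $s>0$, and $\lim_{s\downarrow0}DS(s\theta)$ exists.*

**One-step progress.** Consider a run $x^{t+1}=\Pi_X(x^t-\eta h^t)$ with $h^t=\hat g^t-u$. Put $e^t=x^t-S(u)$, $\Delta^t=\Delta_u(x^t)$ and $\pi^t=\pi(x^t)$.

**Lemma 2.** *There is $\eta_0\in(0,1)$ such that, for $\eta\le\eta_0$,*
$$\mathbb E\|e^{t+1}\|^2\le(1-\mu\eta/2)\,\mathbb E\|e^t\|^2-2\eta\,\mathbb E\Delta^t+C\eta^2,\tag{7}$$
$$\mathbb E\|e^{t+1}\|^4\le(1-\mu\eta)\,\mathbb E\|e^t\|^4+C\eta^3.\tag{8}$$

**Lemma 3.** *If $u$ is $M$-regular and $\eta\le\eta_0$, then*
$$\pi^{t+1}=(I-\eta H)\pi^t-\eta D\pi(x^t)w^t+\eta R^t,\qquad \mathbb E\|R^t\|\le C_1M^2(\mathbb E\Delta^t+\eta).\tag{9}$$
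*Also, $\|e^t-\pi^t\|\le CM\Delta^t$.*

**Bias and variance of one run.** A bar over a quantity indexed by $t$ denotes its average over $m\le t<m+n$.

**Lemma 4.** *Suppose $u$ is $M$-regular, $\eta\le\min\{\eta_0,1/M\}$, $(1-\mu\eta/2)^m\le\eta^2$ and $n\eta\ge1$. Then*
$$\|\bar e\|_{L^4}\le C\sqrt\eta,\qquad \|\mathbb E\bar e\|\le CM^2\eta,\qquad \|\bar e+DS(u)\bar w\|_{L^2}\le C(M\eta)^{2/3}+\frac C{n\sqrt\eta}.$$

**Removing the tilt.**

**Lemma 5.** *The weights in (2) satisfy $|c_k-1|+\sum_{j<k}|c_j|\le C\zeta$. For every unit vector $\theta$ and all large $T$,*
$$\Big\|\sum_jc_jS(s_j\theta)-x^*\Big\|\le1/T.$$

### A.2 Preliminaries

In this appendix, *definable* means globally subanalytic. Semialgebraic sets and bounded subanalytic sets, including $\Gamma$, are definable. We use three standard facts.

**(F1)** A set described by a first-order formula involving definable sets is definable. The boundary of a definable set has measure zero. A definable subset of $\mathbb R$ is a finite union of points and intervals (van den Dries and Miller, 1996).

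**(F2)** For small $s>0$, a definable real function of $s$ equals $s^{-a}\Psi_0(s^{1/p_0})$, where $a\ge0$ and $p_0\ge1$ are integers and $\Psi_0$ is analytic at zero. If the function is bounded, one can take $a=0$ (van den Dries, 1986).

**(F3)** A definable set has a finite partition into definable embedded $C^3$ manifolds, called strata, with the following property. For strata $\mathcal Z,\mathcal Z'$ and $z_0\in\mathcal Z$, there is $C$ such that
$$\operatorname{dist}(\xi,T_{z'}\mathcal Z')\le C\|z-z'\|\,\|\xi\|$$
for all $z\in\mathcal Z$ and $z'\in\mathcal Z'$ near $z_0$, and all $\xi$ in the tangent space $T_z\mathcal Z$ (Verdier, 1976; Loi, 1998). For $\mathcal Z'=\mathcal Z$, this follows from smoothness.

### A.3 Proofs

**Proof of Lemma 1.**

*Step 1: the derivative.* At a regular $u$, take $x=S(u+\gamma)$ and $g=u+\gamma$ with $\gamma$ small. By (1), $\|e\|\le\|\gamma\|/\mu$ and $\Delta_u(x)\le\|\gamma\|^2/\mu$. Then (5) and (6) give $e=H^{-1}P\gamma+O(\|\gamma\|^2)$.

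*Step 2: definability.* Let $x\in X$ and $\|x-x^*\|<3r$. By convexity, $g\in\partial f(x)+\mathcal N_X(x)$ exactly when the linear functional $(g,-1)$ attains its maximum over $\Gamma$ at $(x,f(x))$. By (F1), the map $S$ on $\{\|u\|<\mu r\}$ is therefore definable. So is the set of pairs $(u,M)$ for which $u$ is $M$-regular, because $P,H,Q$ range over finite-dimensional spaces.

*Step 3: almost every tilt is regular.* Stratify $\Gamma$ by (F3), and partition the tilts according to the stratum containing $(S(u),f(S(u)))$. By (F1), almost every $u$ is interior to its part. Fix such a $u$, with stratum $\mathcal Z$, and translate so that $S(u)=0$. In this step only, constants depend on $u$.

Since $f$ is locally Lipschitz, $\mathcal Z$ has no vertical tangent vector. Hence it is the graph of $f$ over a $C^3$ manifold $\mathcal M\subseteq X$, on which $f$ is $C^3$. Let $P$ project onto $T_0\mathcal M$, and write $x_\parallel=Px$ and $x_\perp=x-Px$. Near zero,
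$$\mathcal M=\{y+\varphi(y):y\in T_0\mathcal M\},$$
where $\varphi$ is $C^3$, takes values in $\ker P$, and satisfies $\varphi(0)=0$ and $D\varphi(0)=0$.

For small $\nu\in\ker P$, the point $x'=S(u+\nu)$ lies in $\mathcal M$ near zero. By (1),
$$\mu\|x'\|^2\le\langle\nu,x'\rangle\le C\|\nu\|\|x'\|^2.$$
Thus $S(u+\nu)=0$ for all $\nu\in\ker P$ of norm at most some $\rho>0$. This means $\Delta_u(x)\ge\langle\nu,x\rangle$ on $X$ for all such $\nu$. Hence $\Delta_u(x)\ge\rho\|x_\perp\|$, which proves (5).

Next let $\phi(y)=f_u(y+\varphi(y))$. By (1), $\nabla\phi(0)=0$ and $\nabla^2\phi(0)\succeq\mu I$. Let $H$ equal $\nabla^2\phi(0)$ on $T_0\mathcal M$ and $\mu I$ on $\ker P$.

Take $x\in X$ near zero and $g\in\partial f(x)+\mathcal N_X(x)$, and put $\gamma=g-u$. By Step 2, $(g,-1)$ is orthogonal to the stratum through $z'=(x,f(x))$. Let $z\in\mathcal Z$ lie over $x_\parallel+\varphi(x_\parallel)$. Then
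$$\|z-z'\|\le C\|x_\perp-\varphi(x_\parallel)\|\le C\Delta_u(x).$$
Pairing $(g,-1)$ with tangent vectors at $z$ and using (F3), we get, for unit $\xi\in T_0\mathcal M$,
$$|\langle\gamma,\xi+D\varphi(x_\parallel)\xi\rangle-\langle\nabla\phi(x_\parallel),\xi\rangle|\le C(1+\|\gamma\|)\Delta_u(x).$$
Put $B=D^2\varphi(0)$. Since $\|x\|^2\le C\Delta_u(x)$, Taylor expansion gives
$$|\langle\gamma,\xi+B(x_\parallel,\xi)\rangle-\langle Hx_\parallel,\xi\rangle|\le C(1+\|\gamma\|)\Delta_u(x).\tag{10}$$

Define $\pi(x)\in T_0\mathcal M$ by
$$\langle\pi(x),\xi\rangle=\langle x_\parallel,\xi\rangle+\langle x_\perp,B(x_\parallel,\xi)\rangle\qquad(\xi\in T_0\mathcal M).$$
This has the required quadratic form, and
$$\langle D\pi(x)\gamma,\xi\rangle=\langle\gamma,\xi+B(x_\parallel,\xi)\rangle+\langle x_\perp,B(P\gamma,\xi)\rangle.$$
The last term has size at most $C\|\gamma\|\Delta_u(x)$, so (10) proves (6) near zero. On the rest of $X\cap\{\|x\|\le r\}$, the gap $\Delta_u$ is bounded away from zero. There (6) holds after enlarging $M$.

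*Step 4: polynomial growth.* Let $M_*(u)=1+\inf\{M:u\text{ is }M\text{-regular}\}$. By Step 3 and polar coordinates, for almost every $\theta$ the set $\{s\in(0,\mu r):M_*(s\theta)=\infty\}$ is null. It is definable, hence finite. Applying (F2) to $M_*(s\theta)$ gives the bound $s^{-a}$, after enlarging $a$. Applying (F2) to the bounded entries of $DS(s\theta)$ gives the limit. ∎

**Proof of Lemma 2.** Write $\mathbb E_t$ for expectation given the past. Assumption 2 gives $\mathbb E_t\|h^t\|^q\le C(1+\|e^t\|^q)$ for $q=1,2,4$. Since projection is nonexpansive,
$$\|e^{t+1}\|^2\le\|e^t\|^2-2\eta\langle h^t,e^t\rangle+\eta^2\|h^t\|^2.$$
Taking expectations and using (1) proves (7) for small $\eta$. Squaring first gives
$$\mathbb E_t\|e^{t+1}\|^4\le(1-4\mu\eta)\|e^t\|^4+10\eta^2\|e^t\|^2\,\mathbb E_t\|h^t\|^2+2\eta^4\,\mathbb E_t\|h^t\|^4.$$
Now use $C\eta^2\|e^t\|^2\le\mu\eta\|e^t\|^4+C'\eta^3$ to obtain (8). ∎

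**Proof of Lemma 3.** We first extend (5) and (6) to all of $X$. If $\|e\|>r$, then $\|e\|\le\|e\|^2/r\le C\Delta_u(x)$. Together with (5), this gives $\|e-\pi(x)\|\le CM\Delta_u(x)$ everywhere on $X$.

Define $\tilde\Delta(x)=\min\{\Delta_u(x),\|e\|\}$. It equals $\|e\|$ when $\|e\|\ge2/\mu$. By (1) and the local Lipschitz continuity of $f$, it has these properties:

- it is $C$-Lipschitz on $X$;
- $(1+\|e\|)\tilde\Delta\le C\Delta_u$ on $X$;
- $\Delta_u\le C\tilde\Delta$ when $\|e\|\le r$;
- $1+\|e\|\le C\tilde\Delta$ when $\|e\|>r$.

Use (6) when $\|e\|\le r$, and $\|D\pi(x)\|\le1+2M\|e\|$ otherwise. For all $x\in X$ and $g\in\partial f(x)+\mathcal N_X(x)$, we obtain
$$\|D\pi(x)(g-u)-HPe\|\le CM(1+\|g-u\|)\tilde\Delta(x).\tag{11}$$
Replacing $g$ by $g+\lambda\nu$ and letting $\lambda\to\infty$ gives
$$\|D\pi(x)\nu\|\le CM\|\nu\|\tilde\Delta(x)\qquad(\nu\in\mathcal N_X(x)).\tag{12}$$

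Now write $x^{t+1}-x^t=-\eta(h^t+\nu^t)$, with $\nu^t\in\mathcal N_X(x^{t+1})$. We have $\|\nu^t\|\le\|h^t\|$ and $\|x^{t+1}-x^t\|\le\eta\|h^t\|$. Since $\pi$ is quadratic,
$$\big\|\pi^{t+1}-\pi^t+\eta D\pi(x^t)h^t+\eta D\pi(x^{t+1})\nu^t\big\|\le3M\eta^2\|h^t\|^2.$$
The remainder in (9) therefore satisfies
$$\|R^t\|\le\|D\pi(x^t)(g^t-u)-HPe^t\|+\|HQ(e^t,e^t)\|+\|D\pi(x^{t+1})\nu^t\|+3M\eta\|h^t\|^2.$$
Since $\|g^t-u\|\le C(1+\|e^t\|)$, the first term is at most $CM\Delta^t$ by (11). The second is at most $CM^2\Delta^t$. By (12), the third is at most
$$CM\|h^t\|\big(\tilde\Delta(x^t)+C\eta\|h^t\|\big).$$
Finally, $\tilde\Delta(x^t)\,\mathbb E_t\|h^t\|\le C\Delta^t$, and $\mathbb E\|h^t\|^2\le C$ by Lemma 2. Taking expectations proves (9). ∎

**Proof of Lemma 4.** By (8), $\|e^t\|_{L^4}\le C\sqrt\eta$ for $t\ge m$, which gives the first bound. Summing (7) over the averaging window gives $\mathbb E\bar\Delta\le C/n+C\eta\le C\eta$.

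For the bias, set $V_t=\|\mathbb E\pi^t\|+C_1M^2\,\mathbb E\|e^t\|^2$. We have $\|I-\eta H\|\le1-\mu\eta$, and the negative term in (7) absorbs the term $\mathbb E\Delta^t$ in (9). Hence
$$V_{t+1}\le(1-\mu\eta/2)V_t+CM^2\eta^2.$$
Since $V_0\le CM^2$, we get $V_t\le CM^2\eta$ for $t\ge m$. Thus
$$\|\mathbb E\bar e\|\le\|\mathbb E\bar\pi\|+CM\,\mathbb E\bar\Delta\le CM^2\eta.$$

For the last bound, sum (9) to obtain
$$H\bar\pi=\frac{\pi^m-\pi^{m+n}}{n\eta}-P\bar w-2\,\overline{Q(e,w)}+\bar R.$$
The terms $Q(e^t,w^t)$ are martingale differences. Their average therefore has $L^2$ norm at most $CM\sqrt{\eta/n}\le CM\eta$. Define
$$Z=\bar e+H^{-1}P\bar w-H^{-1}P\,\frac{e^m-e^{m+n}}{n\eta}.$$
The preceding identity, Lemma 3 and $n\eta\ge1$ give $\|Z\|_{L^1}\le CM^2\eta$.

Burkholder's inequality gives $\|\bar w\|_{L^4}\le C/\sqrt n$. Directly from the definition of $Z$, it follows that $\|Z\|_{L^4}\le C\sqrt\eta$. By Hölder's inequality,
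$$\|Z\|_{L^2}\le\|Z\|_{L^1}^{1/3}\|Z\|_{L^4}^{2/3}\le C(M\eta)^{2/3}.$$
The last term in the definition of $Z$ has $L^2$ norm at most $C/(n\sqrt\eta)$, which completes the proof. ∎

**Proof of Lemma 5.** We have $\prod_{l\ge1}(1-\zeta^l)^{-1}=1+O(\zeta)$, so $c_k=1+O(\zeta)$. A factor of $c_j$ with $l>j$ has absolute value $\zeta^{l-j}/(1-\zeta^{l-j})$. Hence $|c_j|\le C\zeta^{k-j}$, which proves the first claim.

By (F2), $S(s\theta)=\Psi_0(s^{1/p_0})$ for small $s$. Here $\Psi_0$ is holomorphic near a closed disc of some radius $\rho\le1$, and $\Psi_0(0)=x^*$. For large $T$, the integer $p_0$ divides $p$. Then $\Psi(z)=\Psi_0(z^{p/p_0})$ is holomorphic near the same disc and is bounded on it independently of $T$. Also, $\Psi(\zeta^j)=S(s_j\theta)$.

The residue theorem gives
$$x^*-\sum_jc_j\Psi(\zeta^j)=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}\frac{\Psi(z)}z\prod_{j=1}^k\frac{\zeta^j}{\zeta^j-z}\,dz.$$
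Once $\zeta\le\rho/2$, the norm of this expression is at most
$$C(2/\rho)^k\zeta^{k(k+1)/2}=C(2/\rho)^ke^{-k^3-k^2}.$$
Since $k^3\ge\log T$, this is at most $1/T$ for large $T$. ∎

**Proof of Theorem 1.** Fix $\theta$ as in Lemma 1. The bound $\|J\|\le1/\mu$ follows from the Lipschitz constant of $S$. For large $T$, all tilts $s_j\theta$ are $M$-regular with
$$M=s_k^{-a}=e^{2ak^2p}\le e^{C(\log T)^{5/6}}.$$
Since $m\eta\ge\log^2T$, Lemma 4 applies to every run. Together with Lemma 5, it gives
$$\|\mathbb E\hat x_i-x^*\|\le1/T+CM^2\eta\le e^{C(\log T)^{5/6}}/T.\tag{13}$$

Let $\bar w_i$ be worker $i$'s mean noise in its last averaging window. In that window, $\|x^t-x^*\|_{L^4}\le C\sqrt\eta+s_k/\mu\to0$. Also $n_k/T\to1$. Therefore $\mathbb E\bar w_i=0$ and $\|\bar w_i\|_{L^2}\le(\sigma+o(1))/\sqrt T$.

With $\bar e_j=y_{ij}-S(s_j\theta)$, write
$$\hat x_i-x^*=\Big[\sum_jc_jS(s_j\theta)-x^*\Big]+\Big[\sum_{j<k}c_j\bar e_j+(c_k-1)\bar e_k\Big]+\bar e_k.$$
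Lemmas 4 and 5 yield
$$\|\hat x_i-x^*+J\bar w_i\|_{L^2}\le\frac1T+C\zeta\sqrt\eta+C(M\eta)^{2/3}+\frac C{n_k\sqrt\eta}+\|J-DS(s_k\theta)\|\,\|\bar w_i\|_{L^2}.$$
Each term on the right is $o(T^{-1/2})$. In particular, $\|\hat x_i-x^*\|_{L^2}\le(\sigma+o(1))/(\mu\sqrt T)$.

For independent random vectors $Z_i$,
$$\mathbb E\Big\|\frac1N\sum_iZ_i\Big\|^2\le\frac1N\max_i\mathbb E\|Z_i\|^2+\max_i\|\mathbb EZ_i\|^2.\tag{14}$$
Apply this with (13), first to $Z_i=\hat x_i-x^*$ and then to $Z_i=\hat x_i-x^*+J\bar w_i$. This proves (3) and (4). ∎

**Proof of Corollary 1.** By (4), $\sqrt{NT}(\bar x-x^*+J\bar w)\to0$ in $L^2$. Listed worker by worker, the $Nn_k$ terms of $\bar w$ are martingale differences with bounded fourth moments. Their conditional covariances tend to $\Sigma(x^*)$ in $L^1$, uniformly. This is because $\|x^t-x^*\|_{L^4}\to0$ uniformly in the window and $\Sigma$ grows at most quadratically. The martingale central limit theorem now applies. ∎

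## Appendix B. Beyond tame problems

Replacing $f(x)$ by $\mu G^{-2}f(Gx/\mu)$ and rescaling $X$, we may assume $\mu=G=1$ and $L=\kappa$. In this appendix, $C$ is absolute, and $T$ is large in terms of $d,\delta,L,\|x^0-x^*\|$ only.

### B.1 Preliminaries

Let $\mathrm{SGD}(u)$ be the last iterate of $m$ projected steps on $f_u$ from $x^0$, with step-sizes $2/(t+4L^2)$. If $\|u\|\le1/(2L)$, then (1) and Assumption 2 show that $a_t=\mathbb E\|x^t-S(u)\|^2$ satisfies
$$a_{t+1}\le\Big(1-\frac2{t+4L^2}\Big)a_t+\frac{32}{(t+4L^2)^2}.$$
Multiply by $(t+4L^2)^2$ and sum. For large $m$, conditionally on anything preceding the run, we obtain
$$\mathbb E\|\mathrm{SGD}(u)-S(u)\|^2\le C/m.\tag{15}$$

We also need the fact that a Lipschitz map is nearly affine at most locations and scales. For $\Phi:\mathbb R^d\to\mathbb R^d$, let $\mathcal A_{x,t}$ be its least-squares affine approximation on the ball $B(x,t)$. Let $J_{x,t}$ be the linear part of $\mathcal A_{x,t}$, and put
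$$\beta(x,t)=t^{-1}\sup_{B(x,t)}\|\Phi-\mathcal A_{x,t}\|.$$

**Lemma 6.** *Let $\Phi$ be $2$-Lipschitz. Then $\|J_{x,t}\|\le2$. If $U$ and $\chi$ are independent and uniform on $B(0,1)$ and $[0,A]$, then*
$$\mathbb E\beta(U,e^{-\chi})\le C_dA^{-1/(d+2)}.$$

**Proof.** Integration by parts shows that $J_{x,t}$ is the average of $D\Phi(x+z)$ over $\|z\|\le t$, with weight proportional to $t^2-\|z\|^2$. This proves the first claim.

Consequently, $\Phi-\mathcal A_{x,t}$ is $4$-Lipschitz. It has mean zero on the ball, so $\beta\le8$. Its norm is at least $\beta t/2$ within distance $\beta t/8$ of a maximizing point. Hence
$$\beta^{d+2}\le C_d\beta_2^2,\qquad\text{where }\ \beta_2(x,t)^2=t^{-d-2}\int_{B(x,t)}\|\Phi-\mathcal A_{x,t}\|^2.$$

The theorem of Dorronsoro (1985) states that, for a map in $W^{1,2}(\mathbb R^d)$,
$$\int_{\mathbb R^d}\int_0^\infty\beta_2(x,t)^2\,\frac{dt}t\,dx\le C_d\int_{\mathbb R^d}\|D\Phi\|^2.$$
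Apply it to $\Phi-\Phi(0)$ multiplied by a fixed smooth cutoff that equals one on $B(0,2)$. This gives $\mathbb E\beta_2(U,e^{-\chi})^2\le C_d/A$. Jensen's inequality finishes the proof. ∎

### B.2 The local procedure

Choose $A=A(d,\delta)$ so that the bound in Lemma 6 is at most $\delta^6$. Set
$$\tau=T^{-1/2},\quad m=\lceil\delta T\rceil,\quad n=T-3m,\quad \lambda=\delta^3,\quad K=\delta^{-2},\quad h=\delta^{-5}\tau,\quad \Lambda=2\delta^{-7}e^A.$$

> **Algorithm 2: Secant one-shot averaging** (run independently by each worker)
>
> 1. Draw $U,\chi$ as in Lemma 6. Set $u=he^\chi U$ and $a=\mathrm{SGD}(u)$.
> 2. Starting from $z^0=a$ and querying at $z^t$, take $m+n$ steps of
> $$z^{t+1}=\Pi_X\Big(\frac{tz^t+a-\lambda(\hat g^t-u)}{t+1}\Big).$$
> Set $b=\big((m+n)z^{m+n}-mz^m\big)/n$ and $v=u+(a-b)/\lambda$.
> 3. If $\|v-u\|\le h$, send $\hat x=(Kb-\mathrm{SGD}(Kv))/(K-1)$. Otherwise send $\hat x=\mathrm{SGD}(0)$.

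Step 2 finds a point $b$ and estimates a subgradient $v$ there. Step 3 extrapolates from the subgradients $v$ and $Kv$ to zero.

Bars again denote averages over $m\le t<m+n$, now within Step 2. Put $\tilde v=v-\bar w$. The next proof averages monotonicity inequalities, as in the ergodic bounds of Monteiro and Svaiter (2010).

**Lemma 7.** *We have*
$$\|b-S(\tilde v)\|_{L^2}\le C\delta\tau,\qquad \|\bar w\|_{L^2}\le(\sigma+C\delta)\tau,\qquad \|v-u\|_{L^2}+\|\tilde v-u\|_{L^2}\le C\delta^{-7/2}\tau.$$

**Proof.** Let $y$ minimize $f_u+\|\cdot-a\|^2/(2\lambda)$ over $X$. Put $v^*=u+(a-y)/\lambda$, so that $y=S(v^*)$. By (1), $\langle a-y,y-S(u)\rangle\ge0$, and hence $\|a-y\|\le\|a-S(u)\|$. Then (15) gives
$$\|v^*-u\|_{L^2}\le C\delta^{-7/2}\tau.\tag{16}$$

Put $D_t=t(z^t-y)/\lambda$. For some $\nu^t\in\mathcal N_X(z^{t+1})$, the update reads
$$D_{t+1}+\nu^t=D_t-(\hat g^t-v^*).\tag{17}$$
Define $\alpha_t=\langle g^t-v^*,z^t-y\rangle+\langle\nu^t,z^{t+1}-y\rangle$. Both summands are nonnegative. Squaring (17) gives
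$$\mathbb E\|D_{t+1}\|^2+\frac{2t}\lambda\mathbb E\alpha_t\le\mathbb E\|D_t\|^2+\mathbb E\|\hat g^t-v^*\|^2.$$

We claim by induction that $\|\hat g^t-v^*\|_{L^2}\le2$. If this holds at all indices before $t\ge1$, then $\|D_t\|_{L^2}\le2\sqrt t$, so $\|z^t-y\|_{L^2}\le2\lambda/\sqrt t$. The $L^2$ norms of $v^*$, $y-x^*$ and $z^0-y$ tend to zero as $T$ grows. Assumption 2 therefore gives $\|\hat g^t-v^*\|_{L^2}\le1+2L\lambda+o(1)\le2$, including at $t=0$.

The same estimates give $\|w^t\|_{L^2}\le\sigma+\delta$, which proves the bound on $\bar w$. Summing the squared recursion also gives
$$\mathbb E\bar\alpha\le C\lambda/m\le C\delta^2\tau^2.$$

Next, summing (17) over the window shows that
$$\overline{\hat g+\nu}=v^*+\frac{D_m-D_{m+n}}n=v^*+\frac{y-b}\lambda=v.$$
Thus $\tilde v=\overline{g+\nu}$. It also follows that $v-v^*$ and $\tilde v-v^*$ have $L^2$ norm at most $C\tau$, and that $\|b-y\|_{L^2}\le C\lambda\tau$. With (16), this proves the third claim.

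Finally, let $\tilde y=S(\tilde v)$. By (1) and the definition of the normal cone,
$$\begin{aligned}\|z^t-\tilde y\|^2&\le\langle g^t-\tilde v,z^t-\tilde y\rangle+\langle\nu^t,z^{t+1}-\tilde y\rangle\\&=\alpha_t+\langle v^*-\tilde v,z^t-y\rangle+\langle g^t+\nu^t-\tilde v,y-\tilde y\rangle.\end{aligned}$$
The last term averages to zero on every sample path. The middle term has expectation at most $C\tau\lambda/\sqrt m\le C\delta^2\tau^2$. Hence the average of $\mathbb E\|z^t-\tilde y\|^2$ is at most $C\delta^2\tau^2$. Since $\|z^t-b\|_{L^2}\le C\delta\tau$ throughout the window, the first claim follows. ∎

### B.3 Proofs

**Proof of Theorem 2.** Put $\rho=\Lambda\tau$ and $\varepsilon=\rho\,\omega(\rho)$. Define $\Phi(0)=0$ and
$$\Phi(q)=\frac{\|q\|}\rho\big(S(\rho q/\|q\|)-x^*\big).$$
This map is positively homogeneous. Treating its radial and angular changes separately shows that it is $2$-Lipschitz. By the definition of $\omega$,
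$$\|S(q)-x^*-\Phi(q)\|\le\varepsilon\qquad(\|q\|\le\rho).\tag{18}$$

Let $\mathcal E=\{\|v-u\|\le h\}$ and $\mathcal E'=\mathcal E\cap\{\|\tilde v-u\|\le h\}$. By Lemma 7 and Markov's inequality, $\mathcal E'$ fails with probability at most $C\delta^3$.

On $\mathcal E$ we have $\|Kv\|\le\rho\le1/(2L)$, and
$$\hat x-x^*=\frac{K(b-S(v))}{K-1}+\frac{K(S(v)-x^*)-(S(Kv)-x^*)}{K-1}+\frac{S(Kv)-\mathrm{SGD}(Kv)}{K-1}.$$
The middle term has norm at most $2\varepsilon$ by (18). The last contributes at most $C\delta\tau$ in $L^2$ by (15). Off $\mathcal E$, the conditional bound (15) gives a contribution of at most $C\delta^{3/2}/\sqrt m\le C\delta\tau$. With Lemma 7, we conclude that
$$\|\hat x-x^*-Y\|_{L^2}\le C(\delta\tau+\varepsilon),\qquad Y=\mathbf 1_{\mathcal E}\,\big(S(\tilde v)-S(v)\big).\tag{19}$$

Since $S$ is $1$-Lipschitz, $\|Y\|\le\|\bar w\|$. Thus $\|Y\|_{L^2}\le(\sigma+C\delta)\tau$.

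It remains to bound $\mathbb EY$. The matrix $J_{u,h}$ is determined before Step 2, so $\mathbb E[J_{u,h}\bar w]=0$. On $\mathcal E'$, both $v$ and $\tilde v$ lie in $B(u,h)$, and therefore
$$\|Y+J_{u,h}\bar w\|\le2\varepsilon+2h\beta(u,h).$$
Elsewhere, the left side is at most $3\|\bar w\|$. Homogeneity gives $\beta(u,h)=\beta(U,e^{-\chi})$. By Lemma 6 and the Cauchy–Schwarz inequality,
$$\|\mathbb EY\|\le2\varepsilon+2h\delta^6+C\delta^{3/2}\tau\le C(\varepsilon+\delta\tau).$$
Apply (14) to the workers' vectors $Y$, and add the errors in (19). This gives
$$\|\bar x-x^*\|_{L^2}\le\sigma\tau/\sqrt N+C(\delta\tau+\varepsilon).$$
Undoing the normalization proves the theorem. ∎

**Proof of Corollary 2.** For unit $\theta$, put $\psi_\theta(s)=(S(s\theta)-x^*)/s$. This is bounded by one and is $1$-Lipschitz in $\theta$. Moreover,
$$\omega(\rho)=\sup_{\theta,\ 0<t\le1}t\,\|\psi_\theta(t\rho)-\psi_\theta(\rho)\|.$$

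(a) If each $\psi_\theta(s)$ converges as $s\downarrow0$, equicontinuity makes the convergence uniform in $\theta$. Then $\omega(\rho)\to0$, and it suffices to take $\delta\sqrt N$ small.

At an interior optimum with a Hessian,
$$u=\nabla f(S(u))=\nabla^2f(x^*)(S(u)-x^*)+o(\|u\|),$$
so $S$ is differentiable at zero. In an o-minimal structure, bounded definable functions of one variable have one-sided limits. The third case follows from Rademacher's theorem applied to $S$.

(b) In a definable family, each coordinate of $\psi_\theta$ has a uniformly bounded number of monotone pieces (van den Dries and Miller, 1996). Hence the total variation of $\psi_\theta$ on $(0,\infty)$ is at most some $V$, independent of $\theta$ and of the member.

Let $\gamma=\delta/(3\Lambda)$, and let $\Theta$ be a finite $\gamma$-net of the sphere. Treating $t<\gamma$ and $t\ge\gamma$ separately gives
$$\omega(\rho)\le2\gamma+\sum_{\theta\in\Theta}\big(\text{variation of }\psi_\theta\text{ on }[\gamma\rho,\rho]\big).$$
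For $\rho=\Lambda2^{-j/2}$, each point lies in at most $1+2\log_2(1/\gamma)$ of these intervals. Thus $\omega(\rho)>3\gamma$ for at most $|\Theta|V(1+2\log_2(1/\gamma))/\gamma$ values of $j$. ∎

## Appendix C. Limits of one round

We identify a function with its derivative $g$, and denote the zero of $g$ by $x_g$. Let $\mathcal G$ consist of the continuous piecewise affine functions with slopes in $[\frac12,\frac32]$ and slope one near their zero. Put $\tau=\sigma/\sqrt T$, $k=\lceil N^{1/3}\rceil$ and $b=\tau/(8k)$.

**Lemma 8.** *Suppose $g\in\mathcal G$ has slope one within distance $2\tau$ of $x_g$. For any one-round protocol, there is $\tilde g\in\mathcal G$ with $\|\tilde g-g\|_\infty\le2\tau$ and*
$$\mathbb P_{\tilde g}\big(|\hat x-x_{\tilde g}|\ge b/2\big)\ge0.44.$$

**Proof.** For $j=1,\dots,k$, let $g_j=g-j\tau/k$. Let $I_j$ be the open interval of length $\tau/k$ centered at $x_{g_j}$. These intervals are disjoint.

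Obtain $\tilde g_j$ from $g_j$ by subtracting the trapezoid that vanishes outside $I_j$, equals $b$ on the middle half of $I_j$, and has slopes $\pm\frac12$ in between. Both $g_j$ and $\tilde g_j$ lie in $\mathcal G$ and are within $2\tau$ of $g$. Their zeros differ by $b$.

Consider the seed and the transcript of a single worker $i$. Let $n_{ij}$ count its queries in $I_j$. Under $g$, the variable $Z=-\sum_tw^t/(\sigma\sqrt T)$ is standard Gaussian. The likelihood ratio of $g_j$ to $g$ is
$$\exp\big(jZ/k-j^2/(2k^2)\big)\le e^{\max\{Z,0\}}.$$
Since $\sum_jn_{ij}\le T$, it follows that
$$\sum_j\mathbb E_{g_j}n_{ij}\le T\,\mathbb Ee^{\max\{Z,0\}}\le3T.$$
Hence some $j$ satisfies $\sum_i\mathbb E_{g_j}n_{ij}\le3NT/k$.

For this $j$, the chain rule bounds the relative entropy between the full transcripts under $g_j$ and $\tilde g_j$ by
$$\frac{b^2}{2\sigma^2}\cdot\frac{3NT}k=\frac{3N}{128k^3}\le\frac3{128}.$$
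By Pinsker's inequality, their total variation distance is below $0.11$. No estimate is at distance less than $b/2$ from both zeros. One of the two functions therefore has the required property. ∎

**Proof of Theorem 3.** The statement for a single pair $(N,T)$ follows from Lemma 8 with $g(x)=x$.

For the first statement, let $N_1,N_2,\dots$ list every positive integer infinitely often. Start from $g^{(0)}(x)=x$, and obtain $g^{(l)}$ from $g^{(l-1)}$ by Lemma 8 with $(N_l,T_l)$. Choose the horizons $T_l$ successively, growing fast enough that the lemma applies and
$$\sum_l2\tau_l\le\frac12,\qquad \sum_{l'>l}2\tau_{l'}\le\frac{\tau_l}{200\sqrt{N_l}}\quad\text{for every }l.$$
The functions $g^{(l)}$ converge uniformly to a function $g$ whose difference quotients lie in $[\frac12,\frac32]$, with $|x_g|\le1$. Let $f$ be an antiderivative of $g$.

We have $\|g-g^{(l)}\|_\infty\le\tau_l/(200\sqrt{N_l})$. The two zeros are therefore within $b_l/4$ of each other. By the chain rule and Pinsker's inequality, the two transcript laws at $(N_l,T_l)$ are within $0.01$ in total variation. Consequently,
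$$\mathbb P_g\big(|\hat x-x_g|\ge b_l/4\big)\ge0.4.$$
Since $b_l\ge\tau_l/(16N_l^{1/3})$, the mean squared error at $(N_l,T_l)$ is at least $c\sigma^2/(N_l^{2/3}T_l)$. Every $N$ occurs infinitely often, which completes the proof. ∎
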